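# How Much Can Best-of-$N$ Preference Data Help? Exchange Rates, Extremal Examples, and Design Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ preference data spends $N$ generations on each label in the hope that fewer labels will be needed. Pukdee, Balcan and Ravikumar explain this benefit through growing margins, but leave open how large it can be. We determine it up to absolute constants. Consider any reward class and base distribution, with accuracy measured on pairs from the base distribution. If $n\ge\log(1/\epsilon)$ Best-of-$N$ triplets suffice for error $\epsilon$, then

$$O\!\left(n\cdot\frac{\log(1+\epsilon N^2)}{\epsilon}\right)$$

ordinary comparisons suffice for error $3\epsilon$. Conversely, for every $N$ and every small $\epsilon$, we construct a problem on which Bradley–Terry training achieves this saving over every pairwise learner. If $k$ of the $N$ responses are retained, the sharp factor is $\epsilon^{-1}\sum_{j\le k}\log(1+\epsilon N^2/j)$. Thus the label saving at a fixed accuracy is at most logarithmic in $N$. At high accuracy, however, a larger $N$ can save generations as well as labels, and one full ranking can be worth order $N^2\log N$ independent comparisons.

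## 1 Introduction

Reward models are commonly trained on triplets consisting of a context, a chosen response and a rejected response. In a Best-of-$N$ (BoN) pipeline, an oracle picks the chosen response from $N$ candidates. Since $N=2$ already gives an ordinary comparison, any further candidates must be justified by a reduction in the number of labels.

Pukdee et al. (2026b) analyze this choice for the Bradley–Terry (BT) objective. The margins of their reward targets grow linearly in $N$, and their accuracy bound contains a factor $1/(N^2\lambda_{\rm conn})$, where $\lambda_{\rm conn}$ measures comparison connectivity. They recommend a large $N$ under a label constraint and a small $N$ under a generation constraint. Their bound is a guarantee for one learner, so it leaves two questions open.

1. How many ordinary comparisons can one BoN triplet replace, on the most favorable problem and with the best learner?
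2. Can BT training achieve this saving?

We compare the two kinds of data on the same problem. This yields a lower bound on BoN sample complexity for each reward class separately, so no structural assumption on the class can avoid it.

**Contributions.**

1. *Exchange rates:* At error $\epsilon$, a triplet replaces at most $O(\log(1+\epsilon N^2)/\epsilon)$ comparisons (Theorem 4.1). The theorem covers all four mechanisms of Pukdee et al. (2026b), and extends to adaptive collection, reshaped base distributions and longer outputs.
2. *Extremal examples:* BT training over a bounded convex class attains this rate under each of the four mechanisms (Theorem 5.1). The bound for $k$ retained responses is also attained for every $k$ (Theorem 5.2).
3. *Design principles:* A larger $N$ can reduce the total number of generations. The largest possible reduction is $\Theta(\epsilon^{-1/2})$, and it occurs at $N\asymp\epsilon^{-1/2}$ (Section 6).

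## 2 Related work

**Constructing Preference Data.** Pace et al. (2024) report gains from pairing the best and worst candidates. The closest theoretical work is Pukdee et al. (2026b), which builds on the margin and connectivity framework of Pukdee et al. (2026a). We use their data model and their notion of accuracy. Han et al. (2026) study which pairs from a generated pool to send for annotation under BT noise. There the pair is selected before the oracle is consulted, whereas in BoN data the selection itself carries information.

**The Value of Larger Choice Sets.** The effect of the choice-set size has been studied in parametric noise models (Shah et al., 2016; Vojnovic and Yun, 2017). For active Plackett–Luce ranking, Saha and Gopalan (2019) show that winner feedback gives essentially no worst-case gain over pairs, while top-$k$ feedback gives a factor $k$. Lee et al. (2025) obtain gains from longer rankings with linear rewards. These results concern particular model families. We consider a noiseless oracle and bound the gain on every reward class.

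**Information-Theoretic Tools.** Given its candidates, a triplet carries $O(\log N)$ nats. Combining Fano's inequality with covering arguments (Benedek and Itai, 1991) therefore limits the gain to order $(\log N)/\epsilon$, with a constant-factor loss in error. This bound diverges as $\epsilon\to0$ for fixed $N$, whereas the true rate stays $O(N^2)$. Our proof uses the Bayesian view of learning curves (Haussler et al., 1994) and the comparison of rank displacements with inversions (Diaconis and Graham, 1977). It also adapts the interpolation method from spin glasses and coding (Guerra and Toninelli, 2002; Montanari, 2005). The use of noisy observations to convert information into estimation error is in the spirit of Guo et al. (2005).

## 3 Problem Setup

The context space $\mathcal X$ and outcome space $\mathcal Y$ are finite. The latent reward $r^*$ lies in a set $\mathcal R$ of rewards that have no ties within a context. Write $\Delta_r(x;y,y')=r(x,y)-r(x,y')$. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

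**Definition 3.1 (Error).** For a test distribution $Q$ on $\mathcal X\times\mathcal Y\times\mathcal Y$, let

$$d_Q(r,r')=\Pr_Q[\operatorname{sign}\Delta_r\ne\operatorname{sign}\Delta_{r'}].$$

A possibly randomized learner *achieves error $\epsilon$* if its output satisfies $\mathbb E\,d_Q(\hat r,r^*)\le\epsilon$ for every $r^*\in\mathcal R$.

The accuracy of $\hat r$ is $1-d_Q(\hat r,r^*)$. Learners may know $\mathcal R$, $Q$ and the sampling procedure. A *pairwise label* is a draw $(x,y,y')\sim Q$ together with the bit $\mathbf 1[\Delta_{r^*}(x;y,y')>0]$.

A problem is *matched* if $Q$ draws $x$ from the training context distribution and then draws $y,y'$ independently from $P_{\rm base}(\cdot\mid x)$. In this case, pairwise labels are equivalent to Best-vs-Random data with $N=2$.

**Definition 3.2 ($(N,k)$-Mechanism).** In each round, the mechanism draws a context $x$, candidates $y_1,\dots,y_N$, a partition of the candidates into groups, and $k$ distinct *slots*. A slot specifies a group and a rank within it. These draws may depend on earlier rounds, but have no other access to $r^*$.

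The oracle sorts each group by $r^*$, ordering repeated outcomes by index. The *label* consists of $x$ and the outcomes in the slots. The mechanism has *shift $\kappa$* if, given any history and any $a<b$, the law of $(x,y_a,y_b)$ is at most $\kappa Q$ pointwise.

The following mechanisms draw their candidates independently from the base distribution, so $\kappa=1$ on matched problems. The first four are those of Pukdee et al. (2026b).

| Mechanism | Group sizes | Retained responses |
|---|---|---|
| Best-vs-Random (BR) | $N$ | the best and a uniformly random other rank |
| Best-vs-Worst (BW) | $N$ | the best and the worst |
| Best-vs-Independent (BI) | $N,1$ | the best of each group |
| Best-vs-Worst-Independent (BWI) | $N,N$ | the best of one group and the worst of the other |
| Top-$k$ | $N$ | the best $k$, in order |

A round in which the chosen and rejected outcomes coincide still counts as a label.

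**Definition 3.3 (Exchange Rate).** The exchange rate of a mechanism at error $\epsilon$ is the supremum of $m/n$ over matched problems and integers $n\ge\log(1/\epsilon)$ such that $n$ of its labels suffice for error $\epsilon$. Here $m$ is the least number of pairwise labels that suffice for error $3\epsilon$ on the same problem.

Our results are expressed through

$$\Lambda_k(z)=\sum_{j=1}^k\log\left(1+\frac zj\right),\qquad G_k(N,\epsilon)=\frac{\Lambda_k(\epsilon N^2)}{\epsilon}.$$

The function $\Lambda_k$ is increasing and concave, and $\Lambda_k(z)=\log\binom{z+k}{k}$ for integers $z\ge0$. For triplets, $G_2(N,\epsilon)\asymp\log(1+\epsilon N^2)/\epsilon$.

## 4 A Lower Bound for Every Reward Class

**Theorem 4.1 (Replacing BoN Labels by Pairwise Labels).** *There is an absolute constant $C$ with the following property. Fix any $\mathcal R$ and $Q$, and let $N\ge2$, $0<\epsilon\le1/2$ and $n\ge\log(1/\epsilon)$. Suppose that $n$ labels from an $(N,k)$-mechanism with shift $\kappa$ suffice for error $\epsilon$. Then at most*

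$$C\,n\,G_k(\sqrt\kappa\,N,\epsilon)$$

*independent pairwise labels suffice for error $3\epsilon$.*

Suppose that a matched problem needs $m$ pairwise labels for error $3\epsilon$. Doubling $N$ increases $G_2$ by at most a factor of four. Hence any learner that achieves error $\epsilon$ from $n$ triplets of BR, BW, BI or BWI satisfies

$$\max\{n,\log(1/\epsilon)\}\ \gtrsim\ \frac{\epsilon\,m}{\log(1+\epsilon N^2)}.\tag{1}$$

The proof starts with an inequality for one label.

**Lemma 4.2 (Information in One Label).** *Let $r$ be a random element of $\mathcal R$, and let $\theta$ be any finite random variable jointly distributed with it. Put $\rho=\mathbb E\,d_Q(r,r')$, where $r'$ is an independent copy of $r$. Generate a mechanism label $Z$ and a pairwise label $L$ from $r$ with fresh randomness. Then, with $G=G_k(\sqrt\kappa N,\epsilon)$,*

$$I(\theta;Z)\le G\,I(\theta;L)+5G(\rho+\epsilon).$$

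*This remains true if $Z$ also reveals the unsorted candidates, the groups, the slots and the indices occupying them.*

We then gradually replace mechanism labels by pairwise labels, tracking how much a separate pool of noisy comparisons would reveal about the reward. The difficulty is the term $\rho$, which may be much larger than $\epsilon$ along the way. We cancel it by shrinking the noisy pool as the replacement proceeds. Appendix A gives the proof.

**Remark (Connectivity).** The limit (1) is not caused by a loss of connectivity under BI. On a matched problem, independence of the rejected response gives, for every function $\phi$,

$$\mathbb E_{\rm BI}[\Delta_\phi^2]\ge\mathbb E_x\operatorname{Var}_{P_{\rm base}}\phi(x,\cdot)=\tfrac12\mathbb E_Q[\Delta_\phi^2].$$

Thus $\lambda_{\rm conn}\ge1/2$ for every $N$, and the factor $1/(N^2\lambda_{\rm conn})$ might suggest polynomial savings at a fixed accuracy. However, the complexity term of Pukdee et al. (2026b) also depends on the range of their target, which grows with $N$. Inequality (1) shows that no refinement of the analysis, and no change of objective, can give more than logarithmic savings in $N$.

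## 5 Attaining the Bound

### 5.1 Bradley–Terry Training

The empirical BT objective is $-\sum_i\log\sigma(\Delta_r(x_i;y_i^+,y_i^-))$, where $\sigma$ is the sigmoid.

**Theorem 5.1 (BT Training Attains the Rate).** *Let $N\ge2$ and $0<\epsilon\le1/1600$. For arbitrarily large $n$, there are a matched problem with a uniform base distribution and a convex class $\mathcal H\supseteq\mathcal R$, bounded by $1$, such that:*

1. *Under each of BR, BW, BI and BWI, any empirical BT minimizer over $\mathcal H$ achieves error $\epsilon$ from $n$ triplets.*
2. *Every learner needs $\gtrsim n\,G_2(N,\epsilon)$ pairwise labels for error $3\epsilon$.*

In the example, only the order of a small set of strong responses is unknown, and the identity of the best response determines that order. A random pair seldom contains two strong responses, and gives at most one bit when it does. A constant number of BoN triplets per context identifies the best response with high constant probability. Appendix B gives the construction.

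### 5.2 Retaining More Responses

**Theorem 5.2 (Tightness for Every $k$).** *Let $2\le k\le N$ and $0<\epsilon\le1/1600$. For arbitrarily large $n$, there is a matched problem on which $n$ Top-$k$ labels suffice for error $\epsilon$, while error $3\epsilon$ requires $\gtrsim n\,G_k(N,\epsilon)$ pairwise labels.*

The proof is in Appendix C. Combining the three theorems determines the exchange rates.

**Corollary 5.3 (Exchange Rates).** *For $N\ge2$ and $0<\epsilon\le1/1600$, each of BR, BW, BI and BWI has exchange rate $\Theta(\log(1+\epsilon N^2)/\epsilon)$. For $2\le k\le N$, Top-$k$ has exchange rate $\Theta(G_k(N,\epsilon))$.*

When $\epsilon\le N^{-2}$, the rate is $\Theta(N^2\log k)$. A full ranking of a long list can therefore be worth more than $\binom N2$ independent comparisons, although it contains only $\binom N2$ comparisons. Comparisons that share a context can jointly reveal information that none reveals alone. In particular, counting the comparisons within a list would not prove the $O(N^2)$ bound for triplets.

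## 6 Implications for Data Design

We now account for the two resources considered by Pukdee et al. (2026b). As above, the pairwise learner is allowed error $3\epsilon$.

**When Labels Are Limited.** On matched problems, the largest possible saving grows like $N^2$ until $N\asymp\epsilon^{-1/2}$. Beyond that point, each doubling of $N$ adds only $O(1/\epsilon)$ to $G_2$.

**When Generations Are Limited.** A triplet costs $\Theta(N)$ generations, so the largest possible saving in generations is

$$\Theta\!\left(\frac{\log(1+\epsilon N^2)}{\epsilon N}\right).$$

This is $\Theta(N)$ up to $N\asymp\epsilon^{-1/2}$, where it peaks. Theorem 5.1 holds for arbitrarily large $n$, so the advice to use a small $N$ when labels are plentiful can lose an unbounded factor. The saving falls below one once $N$ exceeds a large constant times $\epsilon^{-1}\log(1/\epsilon)$.

The same accounting applies to an annotator who finds the best response by a knockout tournament. The tournament has $\lceil\log_2N\rceil$ rounds but uses $N-1$ comparisons.

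**Reshaping the Base Distribution.** Starting from a matched problem, keep $Q$ fixed and generate from a distribution that is pointwise at most $bP_{\rm base}$. This distribution may depend on earlier labels. The shift is at most $b^2$, so the bound is the same as for $bN$ candidates. It increases $G_2$ by at most $4\epsilon^{-1}\log b$.

> **Design Principles.**
> 1. At a fixed accuracy, expect at most logarithmic label savings from increasing $N$.
> 2. When the remaining errors lie among rare, strong responses, increasing $N$ up to order $\epsilon^{-1/2}$ can save both labels and generations.
> 3. Beyond order $\epsilon^{-1}\log(1/\epsilon)$ candidates, ordinary comparisons reach comparable error with fewer generations on every matched problem.

## 7 Conclusion and Future Work

We determined how many ordinary comparisons a BoN label can replace, as a function of the number of candidates, the number of retained responses and the target error. The constants are large and have not been optimized. The examples are extremal, and the pairwise learner of Theorem 4.1 knows $Q$ and need not be efficient. Efficient reductions, noisy oracles and the savings attained on natural reward classes remain to be understood.

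## A Proofs for the Lower Bound

Labels and errors depend only on rankings, so we may assume that $\mathcal R$ is finite. For $e=(x,y,y')$, write $b_r(e)=\mathbf 1[\Delta_r(e)>0]$. A pairwise label is $L=(e,b_r(e))$. A *noisy label* $\tilde L$ is a pairwise label whose bit is flipped independently with probability $1/4$.

Let $r$ be drawn from a prior. For data $D$, define

$$p_D(e)=\Pr[b_r(e)=1\mid D],\qquad \rho(D)=2\,\mathbb E\big[p_D(e)(1-p_D(e))\big],$$

where $e\sim Q$ is independent of $(r,D)$. We write $\operatorname{kl}$ for binary relative entropy.

**Lemma A.1 (Posterior Uncertainty).** *Let $L$ and $\tilde L$ be fresh labels, and let $\theta$ be additional data.*

1. *The expected error of a posterior sample given $D$ equals $\rho(D)$. This is at most twice the expected error of any estimator based on $D$.*
2. $0\le\rho(D)-\rho(D,\theta)\le I(\theta;L\mid D)$.
3. $\rho(D)/4\le I(r;\tilde L\mid D)\le\rho(D)/3$.

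*Proof.* Given $D$, the truth and a posterior sample are independent and identically distributed. They disagree on $e$ with probability $2p_D(e)(1-p_D(e))$. The triangle inequality for $d_Q$ completes the first claim.

The difference in the second claim equals $2\mathbb E(p_{D,\theta}-p_D)^2$. By Pinsker's inequality, this is at most $\mathbb E\operatorname{kl}(p_{D,\theta}\|p_D)=I(\theta;L\mid D)$.

For $a,a'\in[1/4,3/4]$, Taylor's theorem gives $2(a-a')^2\le\operatorname{kl}(a\|a')\le\frac83(a-a')^2$. Take $a=\frac14+\frac12b_r(e)$ and $a'=\frac14+\frac12p_D(e)$. Then $\mathbb E(a-a')^2=\rho(D)/8$, which proves the third claim. ∎

**Lemma A.2 (Information in a Union of Events).** *For arbitrarily dependent binary variables $B_1,\dots,B_h$,*

$$I(\theta;\max_iB_i)\le\sum_iI(\theta;B_i)+2\sum_i\mathbb EB_i.$$

*Proof.* Put $a=\Pr[\max_iB_i=1\mid\theta]$, $q_i=\Pr[B_i=1\mid\theta]$ and $q=\sum_iq_i$, so that $a\le q$. Let bars denote expectations, and assume $\bar q>0$, as otherwise the claim is trivial. Replacing the marginal in the formula for mutual information by another distribution gives an upper bound. Therefore

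$$I(\theta;\max_iB_i)\le\mathbb E\operatorname{kl}\Big(a\,\Big\|\,\frac{\bar q}{1+\bar q}\Big)\le\mathbb E\Big[a\log\frac a{\bar q}\Big]+\log(1+\bar q).$$

Using $t\log t\ge-1$ and the log-sum inequality,

$$a\log\frac a{\bar q}\le\max\Big\{0,q\log\frac q{\bar q}\Big\}\le\bar q+\sum_iq_i\log\frac{q_i}{\bar q_i}.$$

Finally, $\mathbb E[q_i\log(q_i/\bar q_i)]\le I(\theta;B_i)$, because the omitted term $\mathbb E[(1-q_i)\log\frac{1-q_i}{1-\bar q_i}]$ is nonnegative by Jensen's inequality. Since $\log(1+\bar q)\le\bar q$, the claim follows. ∎

### Proof of Lemma 4.2

**Part 1: Encode the label by rank displacements.** Choose a fixed $r_0\in\mathcal R$ with $\mathbb E\,d_Q(r,r_0)\le\rho$. Let $W$ record the context, candidates, groups and slots. It is independent of $(r,\theta)$.

For $a<b$, let $B_{ab}$ indicate that $r$ and $r_0$ order $y_a,y_b$ differently, and put $M=\sum_{a<b}B_{ab}$. Given $W$, the variable $B_{ab}$ is either $b_r(x,y_a,y_b)$ or its complement. The shift condition therefore gives

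$$\mathbb EM\le\tfrac12\kappa N^2\rho,\qquad\sum_{a<b}I(\theta;B_{ab}\mid W)\le\tfrac12\kappa N^2I(\theta;L).\tag{2}$$

For the candidate in slot $j$, let $V_j$ be its within-group rank under $r_0$ minus its rank under $r$. Then $(W,V)$ determines $Z$, so

$$I(\theta;Z)\le I(\theta;M\mid W)+H(V\mid M).\tag{3}$$

A candidate's displacement is at most the number of inverted pairs containing it. Distinct slots hold distinct candidates, so $\|V\|_1\le2M$. Counting positive and negative parts separately leaves at most $\binom{2M+k}{k}^2$ values for $V$.

By concavity and monotonicity, $\Lambda_k(tz)\le(1+t)\Lambda_k(z)$ for $t\ge0$. Put $z=\kappa\epsilon N^2$, so that $\Lambda_k(z)=G\epsilon$. Then

$$H(V\mid M)\le2\Lambda_k(2\mathbb EM)\le2\Lambda_k(z\rho/\epsilon)\le2G(\rho+\epsilon).\tag{4}$$

**Part 2: Bound the information in $M$.** Suppose first that $z\ge1$, so that $G\epsilon\ge\log2>1/2$. The geometric distribution maximizes entropy on the nonnegative integers at a given mean. Hence

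$$I(\theta;M\mid W)\le H(M)\le1+\log(1+\mathbb EM)\le2G\epsilon+G(\rho+\epsilon).$$

Now suppose that $z<1$, so that $G\ge\log(1+z)/\epsilon\ge\kappa N^2/2$. Let $F=\mathbf 1[M\ge1]$. Comparing with the distribution $2^{-m}$ on positive integers gives $H(M\mid F)\le\mathbb EM$. Apply Lemma A.2 for each value of $W$ and use (2):

$$I(\theta;M\mid W)\le I(\theta;F\mid W)+H(M\mid F)\le G\,I(\theta;L)+3G\rho.$$

In both cases, (3) and (4) prove the lemma. ∎

### Proof of Theorem 4.1

Fix a prior on $\mathcal R$. Let $Z_1,Z_2,\dots$ be the mechanism's labels, augmented as in Lemma 4.2. After round $n$, continue with independent repetitions of the first round. Let $(L_i)$ and $(\tilde L_i)$ be sequences of pairwise and noisy labels. The three sequences are independent given $r$.

**Part 1: Define the potential.** For integers $s,t,u\ge0$, write

$$D=(Z_{1:s},L_{1:t}),\qquad\theta=\tilde L_{1:u},\qquad J(s,t,u)=I(r;\theta\mid D).$$

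We have $0\le J\le\log|\mathcal R|$ and $J=H(\theta\mid D)-H(\theta\mid r)$. The forward differences of $J$ are therefore

$$\nabla_sJ=-I(\theta;Z_{s+1}\mid D),\quad\nabla_tJ=-I(\theta;L_{t+1}\mid D),\quad\nabla_uJ=I(r;\tilde L_{u+1}\mid D,\theta).$$

Given $D$, the mechanism's next draws are independent of $(r,\theta)$ and have shift $\kappa$. Apply Lemma 4.2 conditionally on $D$ and average. By Lemma A.1,

$$\rho(D)\le I(\theta;L_{t+1}\mid D)+\rho(D,\theta)\le-\nabla_tJ+4\nabla_uJ.$$

Together, these give

$$-\nabla_sJ+6G\,\nabla_tJ-20G\,\nabla_uJ\le5G\epsilon.\tag{5}$$

The chain rule and Lemma A.1 also give

$$\frac u4\,\rho(D,\theta)\le J(s,t,u)\le\frac u3\,\rho(D).\tag{6}$$

**Part 2: Interpolate.** Put $\mu=50Gn$. For $\lambda\in[0,1]$, let $S,T,U$ be independent Poisson variables with respective means

$$10n(1-\lambda),\qquad2\mu\lambda,\qquad\mu(104-4\lambda).$$

Define $\Psi(\lambda)=\mathbb EJ(S,T,U)$. The derivative of a bounded Poisson expectation with respect to its mean is the expected forward difference. Since $\nabla_tJ\le0$, inequality (5) yields

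$$\Psi'(\lambda)=10n\,\mathbb E\big[-\nabla_sJ+10G\nabla_tJ-20G\nabla_uJ\big]\le\mu\epsilon.$$

**Part 3: Compare the endpoints.** By hypothesis and Lemma A.1, $\rho(Z_{1:s})\le2\epsilon$ for $s\ge n$. At $\lambda=0$, the Poisson Chernoff bound gives

$$\Pr[S<n]\le e^{-10n}(10e)^n\le e^{-n}/100\le\epsilon/100.$$

By (6), $\Psi(0)\le\frac{104\mu}{3}(2.01\epsilon)\le70\mu\epsilon$. Consequently, $\Psi(1)\le71\mu\epsilon$.

At $\lambda=1$, we have $S=0$ and $\mathbb E(T+U)=102\mu$. Put $m=\lceil10200\mu\rceil+1$. Revealing the noise cannot increase $\rho$, so $\rho(L_{1:t},\tilde L_{1:u})\ge\rho(L_{1:m})$ whenever $t+u\le m$. Use (6), the Poisson identity $\mathbb E[Uf(U)]=\mathbb EU\cdot\mathbb Ef(U+1)$, and Markov's inequality:

$$\Psi(1)\ge\frac{\rho(L_{1:m})}{4}\cdot100\mu\,\Pr[T+U+1\le m]\ge24\mu\,\rho(L_{1:m}).$$

Thus $\rho(L_{1:m})\le3\epsilon$. For every prior, posterior sampling from $m$ pairwise labels therefore has average error at most $3\epsilon$.

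There are finitely many rewards and finitely many deterministic learners with outputs in $\mathcal R$. The minimax theorem for finite games gives one randomized learner with expected error at most $3\epsilon$ for every $r^*\in\mathcal R$. Since $Gn\ge1$, we have $m\lesssim Gn$. ∎

## B Proof of Theorem 5.1

**Part 1: Construct the problem.** Let $\mathcal Y$ have $16N$ outcomes, each with base probability $p=1/(16N)$. Put $\alpha=400\epsilon\le1/4$. Let $q=2^b$ be the smallest power of two with $q\ge16$ and $qp\ge\sqrt\alpha$, and set

$$a=qp,\qquad\tau=\alpha/a^2\le1.$$

Either $q=16$ and $a=1/N$, or $a<2\sqrt\alpha$. In both cases $a\le1$.

Call $q$ of the outcomes *strong*, and identify them with $\mathbb F_2^b$. For each nonzero $j\in\mathbb F_2^b$, fix a ranking $\pi_j$ that lists, from best to worst:

1. the outcome $j$;
2. the other strong outcomes $y$ with $\langle j,y\rangle=0$;
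3. the remaining strong outcomes;
4. all other outcomes, in an order that does not depend on $j$.

Distinct nonzero $j,j'$ are linearly independent. Each value of $(\langle j,y\rangle,\langle j',y\rangle)$ is therefore taken by at least $q/4-2\ge q/8$ strong outcomes other than $j,j'$. The two rankings order the classes $(0,1)$ and $(1,0)$ oppositely. Hence they disagree on at least $1/32$ of the ordered strong pairs.

Let $h_j(y)\in(0,1]$ be the position of $y$ from the bottom of $\pi_j$, divided by $16N$. With $\beta=10^{-4}$, the reward

$$f_j(y)=\beta\,\mathbf 1[y=j]+\beta^2h_j(y)$$

induces $\pi_j$.

Take $K$ active contexts of probability $\tau/K$ each. Put the remaining probability on one context where all rewards equal the same fixed $f_j$. The class $\mathcal R$ assigns an arbitrary $f_{j_x}$ to each active context $x$. Let $\mathcal H$ be its convex hull. Members of $\mathcal H$ can err only on strong pairs in active contexts, which have total test probability $\tau a^2=\alpha$.

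**Part 2: Analyze BT training.** Fix an active context with true index $j^*$. For a triplet in this context, define the vector $v(j)=\mathbf 1[y^+=j]-\mathbf 1[y^-=j]$.

An outcome with inclusive base quantile $F$ is chosen with probability $F^N-(F-p)^N$, which increases in $F$. For $j\ne j^*$, it follows that

$$
\begin{aligned}
\Pr[y^+=j^*]-\Pr[y^+=j]&\ge1-2(1-p)^N+(1-2p)^N\\
&\ge N(N-1)p^2(1-2p)^{N-2}\ge\frac1{512}\cdot\frac78\ge\gamma,
\end{aligned}
$$

where $\gamma=1/600$. The second inequality is the mean value theorem for second differences.

All four mechanisms satisfy $\Pr[y^-=j^*]\le\Pr[y^-=j]$. Indeed, the rejection probability of an outcome $y$ with quantile $F$ is

- $p$ under BI;
- $(Np-\Pr[y^+=y])/(N-1)$ under BR;
- $(1-F+p)^N-(1-F)^N$ under BW and BWI.

Each expression is nonincreasing in $F$. Hence $\mathbb Ev(j^*)-\mathbb Ev(j)\ge\gamma$.

Suppose that the context occurs $n_x\ge1$ times, and let $\bar v$ be the sample mean of $v$. The BT objective separates over contexts. Write this context's reward as $\sum_jw_jf_j$, with $w$ in the simplex, and let $\ell(w)$ be its average loss. Every margin $\Delta$ has magnitude at most $2\beta$, so $|2\sigma(-\Delta)-1|\le\beta$. Also, $(f_j(y^+)-f_j(y^-))/\beta$ is within $\beta$ of $v(j)$. Thus, throughout the simplex,

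$$\Big|-\frac2\beta\,\partial_j\ell(w)-\bar v(j)\Big|\le3\beta.$$

If $\|\bar v-\mathbb Ev\|_2\le\gamma/4$, then $\bar v(j^*)-\bar v(j)\ge\gamma/2>6\beta$ for every $j\ne j^*$. Moving weight from $j$ to $j^*$ then strictly decreases the loss, so the unique minimizer is $f_{j^*}$.

Since $\|v\|_2^2\le2$, Chebyshev's inequality bounds the failure probability given $n_x$ by $32/(\gamma^2n_x)$. The weaker bound $64/(\gamma^2(n_x+1))$ also covers $n_x=0$. As $n_x$ is binomial, $\mathbb E[1/(n_x+1)]\le K/(n\tau)$. The expected test error is therefore at most $64\alpha K/(\gamma^2n\tau)$. This is at most $\epsilon$ for

$$n=\left\lceil\frac{25600K}{\gamma^2\tau}\right\rceil\asymp\frac K\tau.$$

**Part 3: Bound every pairwise learner.** Draw the indices $j_x$ independently and uniformly, and suppose that $m\le Kb/(5\alpha)$. Only strong pairs in context $x$ have labels that depend on $j_x$. Their expected number is $m\alpha/K\le b/5$, so the data contain at most $b/5$ bits about $j_x$. By Fano's inequality, any estimate of $j_x$ fails with probability at least

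$$1-\frac{b/5+1}{\log_2(2^b-1)}\ge\frac12,$$

where we used $b\ge4$.

If $\hat r$ errs on less than $1/64$ of the strong pairs in context $x$, the nearest $\pi_j$ identifies $j_x$. The average test error is therefore at least $\alpha/128>3\epsilon$. So error $3\epsilon$ requires more than $Kb/(5\alpha)\asymp nb/a^2$ pairwise labels.

If $q=16$, then $b/a^2=4N^2\ge G_2(N,\epsilon)$. Otherwise $a^2<1600\epsilon$ and $q^2\ge1+\epsilon N^2$, so again $b/a^2\gtrsim G_2(N,\epsilon)$. Taking $K$ large makes $n$ arbitrarily large. ∎

## C Proof of Theorem 5.2

We use two standard facts. First, suppose that an event has probability $p$ under the joint law of $(A,B)$ and at most $p'\le1$ under the product of the marginals. Data processing gives

$$I(A;B)\ge p\log(1/p')-\log2.\tag{7}$$

The second fact is Shannon's random coding theorem (Cover and Thomas, 2006, Section 7.7). Fix a finite memoryless channel and an input distribution, and draw all codebook entries independently from that distribution. At any fixed rate below the resulting mutual information, there is a decoder whose error probability, averaged over codebooks and messages, tends to zero with the block length.

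For rankings of $\mathcal Y$, let $d$ denote the probability of disagreement on two independent uniform outcomes.

**Lemma C.1 (From One Context to a Learning Problem).** *Let $\epsilon\le1/1600$. Fix a ranking $\pi_0$ of a set $\mathcal Y$ with $|\mathcal Y|\ge2$. Let $s$ be a finite random variable jointly distributed with a random ranking $\pi$. Generate a pairwise label $L$ and a Top-$k$ label $Z$ from $\pi$ under the uniform base distribution. Suppose that*

$$\mathbb E\,d(\pi,\pi_0)\le\epsilon/20,\qquad I(s;L)\le\epsilon,\qquad I(s;Z)\ge I_0>0.$$

*Then, for all large $n$, there is a matched problem on which $n$ Top-$k$ labels suffice for error $\epsilon$, while error $3\epsilon$ requires $\gtrsim nI_0/\epsilon$ pairwise labels.*

*Proof.* Let $K=\lfloor nI_0/4\rfloor$, and draw $\theta$ uniformly from $\{0,1\}^K$. Create $K$ equally likely *message contexts* of total probability $64\epsilon$. In the $i$th, the ranking is $\pi_0$ or its reverse according to $\theta_i$.

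Spread the remaining probability uniformly over many *code contexts*. Draw a codebook $\mathcal C=(s_x(\vartheta))$ of independent copies of $s$, indexed by code contexts $x$ and messages $\vartheta$. Given $(\mathcal C,\theta)$, draw the ranking in each code context independently from the law of $\pi$ given $s=s_x(\theta)$. This defines a random reward $r^*$.

*Top-$k$ labels.* For large $n$, at least $n/3$ labels come from code contexts with probability close to one. With enough code contexts, these contexts are distinct with probability close to one. Their labels are then outputs of the memoryless channel $s\mapsto Z$ under a random code of rate at most $3K\log2/n\le0.6I_0$. Choosing first $n$ and then the number of code contexts large, we can decode $\theta$ with failure probability at most $\epsilon/80$.

Output the decoded rankings in message contexts and $\pi_0$ elsewhere. The average error is at most $\epsilon/80+\epsilon/20=\epsilon/16$. Let $\mathcal R_{\mathcal C}$ be the set of tie-free rewards on which this learner has expected error at most $\epsilon$. By Markov's inequality, $\Pr[r^*\in\mathcal R_{\mathcal C}]\ge15/16$.

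*Pairwise labels.* Take $m=\lfloor K/(10^4\epsilon)\rfloor$ labels and condition on their contexts. If no code context repeats, the labels are independent given $(\mathcal C,\theta)$, so their information about $\theta$ is subadditive. A message label contributes at most $\log2$. A code label contributes

$$I(\theta;L\mid\mathcal C)\le H(L)-H(L\mid s)\le\epsilon.$$

With enough code contexts, the probability of a repetition is at most $1/K$. Hence

$$I(\theta;L_{1:m}\mid\mathcal C)\le m(64\epsilon\log2+\epsilon)+1\le0.005K+1.$$

A Hamming ball of radius $K/4$ has uniform probability at most $e^{-K/8}$. By (7), for large $K$, any estimate of $\theta$ gets more than $K/4$ bits wrong with probability at least $0.9$.

Given a learned reward, estimate each bit by the nearer of $\pi_0$ and its reverse. These are at distance at least $1/2$, so a wrong bit implies error at least $1/4$ in that context. Thus $d_Q(\hat r,r^*)\ge4\epsilon$ with probability at least $0.9$, even if the learner knows $\mathcal C$.

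Suppose that every $\mathcal R_{\mathcal C}$ admitted a learner with error $3\epsilon$ from $m$ pairwise labels. Using these learners would give

$$3\epsilon\ge\mathbb E\big[d_Q(\hat r,r^*)\mathbf 1[r^*\in\mathcal R_{\mathcal C}]\big]\ge4\epsilon\left(0.9-\tfrac1{16}\right)>3\epsilon,$$

a contradiction. Some $\mathcal R_{\mathcal C}$ therefore has both required properties. ∎

We now prove the theorem. If $k<128$, use the problem in Appendix B and estimate each $j_x$ by the index that most often appears as the best response. The same gap and concentration bounds apply with $v(j)=\mathbf 1[y^+=j]$, and $G_k\lesssim G_2$.

If $k\ge128$, use only the first $\lfloor k/4\rfloor$ responses. This decreases $G_k$ by at most a factor of eight, since its summands are decreasing. We may therefore assume that $32\le k\le N/4$. Put $z=\epsilon N^2$, and let $C_0$ be a large absolute constant. It suffices to satisfy Lemma C.1 with $I_0\gtrsim\Lambda_k(z)$.

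**Case 1: $z\ge C_0k$.** Set

$$w=\left\lfloor\min\left\{\frac z{80k},\sqrt{\frac z{40}}\right\}\right\rfloor\le\frac N2.$$

Let $|\mathcal Y|=NT$ for a large integer $T$. Starting from the top of $\pi_0$, form $\lceil2k/w\rceil$ consecutive blocks of $wT$ outcomes. They fit because $2k+w\le N$. Obtain $\pi$ by shuffling each block independently and uniformly, and let $s=\pi$.

A random pair lies within one block with probability at most $(2k+w)w/N^2\le\epsilon/20$. All other comparisons agree with $\pi_0$. This verifies the first two conditions of Lemma C.1.

Consider the event that the entries of $Z$ are distinct, appear in $\pi$-order, and lie among the top $2kT$ outcomes of $\pi$. The number of candidates in that top set is binomial with mean $2k$. Under the joint law, the event therefore has probability at least $1-e^{-k/4}-N/T\ge1/2$.

Now fix $k$ distinct outcomes and draw $\pi$ independently. There are $\binom{2kT}{k}$ admissible assignments of positions, each with probability at most $(wT-k)^{-k}$. For large $T$, the event thus has probability at most $(6/w)^k$ under the product law. By (7),

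$$I(s;Z)\ge\frac k2\log\frac w6-\log2.$$

For large $C_0$, we have $w\ge\lfloor\sqrt{z/(40k)}\rfloor$, and the right side is $\gtrsim k\log(z/k)$. This suffices because $\Lambda_k(z)\le k\log(e(1+z/k))$.

**Case 2: $z<C_0k$.** Set

$$g=\left\lceil\frac z{32C_0}\right\rceil\le\frac k{16},\qquad\ell=\left\lfloor\frac k{8g}\right\rfloor\ge2,\qquad\tau=\min\left\{1,\frac z{20g}\right\}.$$

Then $\tau g\asymp z$. Let $|\mathcal Y|=2N$, and divide the top $4g\ell$ outcomes of $\pi_0$ into consecutive pairs, called *cells*. Arrange the cells into $g$ arrays, each with two rows indexed by $\mathbb Z_\ell$.

We hide a uniform symbol $s\in\mathbb Z_\ell^g$ with a one-time pad. With probability $1-\tau$, let $\pi=\pi_0$. Otherwise, draw an independent uniform $\xi\in\mathbb Z_\ell^g$. In array $i$, swap the two outcomes of cell $\xi_i$ in the first row, and those of cell $\xi_i+s_i$ in the second row.

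Each swap contributes $1/(2N^2)$ to $d$, so $\mathbb E\,d(\pi,\pi_0)=\tau g/N^2\le\epsilon/20$. Given any $s$, each cell is swapped with probability $\tau/\ell$. Hence $I(s;L)=0$.

Condition on a ranking in which the swaps occur, and fix an array. Its four swapped outcomes each appear exactly once among the candidates with probability

$$\frac{N(N-1)(N-2)(N-3)}{(2N)^4}\left(1-\frac2N\right)^{N-4}\ge\frac1{200},$$

since $N\ge128$. Given this event, the expected number of other candidates lying in cells is at most $k/4$. With probability at least $1/2$, there are at most $k/2$ of them. All candidates in cells are then retained, because $k/2+4\le k$.

Thus, with probability at least $\tau/400$, the label displays a swap in both rows of array $i$. Such a label determines $s_i$. Since the coordinates of $s$ are independent,

$$I(s;Z)\ge\sum_iI(s_i;Z)\ge\frac{\tau g}{400}\log\ell\gtrsim z\log\big(e(1+k/g)\big).$$

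It remains to compare this with $\Lambda_k(z)$. If $g=1$, then $\Lambda_k(z)\le z\sum_{j\le k}1/j\le z\log(ek)$. If $g\ge2$, then $g\le z$, and concavity gives

$$\Lambda_k(z)\le\frac zg\log\binom{g+k}{g}\le z\log\big(e(1+k/g)\big).$$

In both cases $I(s;Z)\gtrsim\Lambda_k(z)$, and Lemma C.1 completes the proof. ∎
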